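# Optimal Sublinear Algorithms for Power Means in $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A power mean of a point set minimizes the sum of the $z$-th powers of the distances to the points. We ask how many uniform samples are needed to find a $(1+\varepsilon)$-approximate power mean with probability $1-\delta$. For the Euclidean norm and fixed $z$, Cohen-Addad, Saulpic, and Schwiegelshohn [NeurIPS '21] gave a bound of $\tilde O(\varepsilon^{-z-3}\log^2 1/\delta)$, and Woodruff and Yasuda [ICML '24] found the right exponent of $\varepsilon$. The former paper asked whether a dimension-independent bound exists in $\ell_p$ for $p>2$.

We determine the query complexity for all $1\le p<\infty$ and $z>1$. It is $\Theta(\varepsilon^{-\rho}+\varepsilon^{-\kappa}\log 1/\delta)$ for two explicit exponents, which in general differ.

We also determine how the complexity grows with the power. In Euclidean space, $O(z^3(2z/\ln(1+\varepsilon))^{z-1}\log 1/\delta)$ samples suffice for all $z\geq 2$, with an absolute hidden constant. The number $2$ in the base cannot be lowered.

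## 1 Introduction

A single center is the simplest summary of a data set. It can also be computed to high relative accuracy from a sample whose size depends on neither the number of points nor the dimension. This paper determines how large that sample must be.

Let $A$ be a finite multiset in $\mathbb R^d$ and let $\|\cdot\|$ be the $\ell_p$ norm. A *query* returns an independent uniform point of $A$. With probability at least $1-\delta$, we want to output a point $\hat c$ with

$$\sum_{x\in A}\|x-\hat c\|^z\le(1+\varepsilon)\min_{c\in\mathbb R^d}\sum_{x\in A}\|x-c\|^z .$$

Throughout, $z>1$ is real, $0<\varepsilon\le1$ and $0<\delta\le1/5$.

For $p=2$, Cohen-Addad et al. (2021) used $\tilde O(\varepsilon^{-z-3}\log^2 1/\delta)$ queries. The best published bound we know for general $z$ is $O(\varepsilon^{-\max(1,z-1)}\log\frac1{\varepsilon\delta}\log\frac1\delta)$, due to Woodruff & Yasuda (2024). Both bounds treat $z$ as a constant. Both proofs use embeddings of Euclidean space that are unavailable for general $\ell_p$.

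Set $q=\max(2,p)$. Set $r=\max(q,z)$ if $p>1$ and $r=\infty$ if $p=1$, and define

$$\rho=\max(q,z)\Big(1-\frac1r\Big),\qquad \kappa=\max\Big(z,1+\frac z2\Big)-\frac zr .$$

**Theorem 1.** *For every $1\le p<\infty$ and $z>1$, there is an algorithm that finds a $(1+\varepsilon)$-approximate power mean in $\ell_p^d$ with probability at least $1-\delta$, using*
$$m=O_{p,z}\big(\varepsilon^{-\rho}+\varepsilon^{-\kappa}\log1/\delta\big)$$
*queries and $O(d(m+\log^21/\delta))$ time.*

Time counts arithmetic operations, including real powers. The bound on $m$ takes the following forms.

| | $1<z\le2$ | $z\ge2$ |
|---|---|---|
| $p=1$ | $\varepsilon^{-2}+\varepsilon^{-1-z/2}\log\frac1\delta$ | $\varepsilon^{-z}\log\frac1\delta$ |
| $1<p\le\max(2,z)$ | $\varepsilon^{-1}\log\frac1\delta$ | $\varepsilon^{1-z}\log\frac1\delta$ |
| $p>\max(2,z)$ | $\varepsilon^{1-p}+\varepsilon^{-1-z/2+z/p}\log\frac1\delta$ | $\varepsilon^{1-p}+\varepsilon^{-z+z/p}\log\frac1\delta$ |

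This answers, for every $z>1$, the question of Cohen-Addad et al. about $p>2$. For example, the case $z=2$ in $\ell_4$ takes on the order of $\varepsilon^{-3}+\varepsilon^{-3/2}\log1/\delta$ queries.

For large powers, the factor hidden in $O_{p,z}$ matters as much as the power of $\varepsilon$. Our second result makes it explicit.

**Theorem 2.** *If $p>1$ and $z\ge\max(p,\frac p{p-1})$, the same algorithm makes*
$$O_p\bigg(z^{q+1}\Big(\frac{2z}{\ln(1+\varepsilon)}\Big)^{z-1}\log\frac1\delta\bigg)$$
*queries. In Euclidean space this covers all $z\ge2$, and $z^{q+1}=z^3$.*

One may suspect that the exponent $\kappa$, or the factor $2^z$, comes from the analysis. Both are inherent in the problem.

**Theorem 3.** *Consider an algorithm that makes $m$ queries and succeeds with probability at least $1-\delta$ on every input in every dimension.*

1. *If $\varepsilon\le\varepsilon_0(p,z)$, then $m=\Omega_{p,z}(\varepsilon^{-\rho}+\varepsilon^{-\kappa}\log1/\delta)$.*
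2. *If $z\ge8$, then already on the line, and with an absolute constant,*
$$m=\Omega\bigg(z^{-1}e^{-4\sqrt{z\varepsilon}}\Big(\frac{2z}{\ln(1+\varepsilon)}\Big)^{z-1}\log\frac1\delta\bigg).$$

So Theorem 1 is tight in $\varepsilon$ and $\delta$ jointly. For every $\varepsilon\le1$, the Euclidean query complexity is $\big((2+o(1))z/\ln(1+\varepsilon)\big)^{z-1}\log1/\delta$ as $z\to\infty$. For $\varepsilon\le1/z$ it is determined up to a factor $O(z^4)$. The hard instance of Cohen-Addad et al., even with its parameters optimized, gives $1$ in place of $2$.

### 1.1 Techniques

We prune the input once and then run stochastic mirror descent on shrinking balls.

Pruning discards roughly the farthest $\eta$ fraction of the points. These may carry almost all of the cost, but they have little influence on the *difference* in cost between nearby centers. When the optimal average cost is $1$, all $(1+\varepsilon)$-approximate centers lie within $O(\varepsilon^{1/r})$ of the optimum. Hence $\eta\approx\varepsilon^{z-z/r}$ is small enough.

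For the descent, we bound the variance of each step by the current excess cost. For $z<2$ this is a Hölder interpolation between curvature and the $z$-th moment, and it produces the exponent $\kappa$. For large $z$ it shows that the descent loses only a polynomial factor in $z$, even though an iterate may cost $2^{\Theta(z)}$ times the optimum. The exponential part of Theorem 2 therefore comes entirely from pruning.

Mirror descent in $\ell_1$ normally pays a factor $\log d$. We avoid it by learning coordinate weights under which some near-optimal center has bounded weighted $\ell_s$ norm, for $s=1+z^{-2}$.

The factor $2^z$ in the lower bound comes from two groups of outliers. A visible group forces the center to one side of the bulk. A hidden group then makes the opposite side much better.

### 1.2 Related Work

**Sublinear Algorithms for Centers:** Inaba et al. (1994) analyzed the Euclidean sample mean, and Bertolotti et al. (2025) proved the tight bound $\Theta(\varepsilon^{-1}\log1/\delta)$ for $p=z=2$. The regression theorem of Woodruff & Yasuda (2024) also handles $p=z$, and norms that embed into $\ell_z$, up to logarithmic factors. For constant $\delta$, the lower bounds $\Omega(\varepsilon^{1-z})$ and $\Omega(\varepsilon^{-1})$ are due to Cohen-Addad et al. (2021) and Musco et al. (2022). For the median ($z=1$), which we do not treat, see Cohen et al. (2016) for $p=2$ and Carmel & Krauthgamer (2026) for $p\le2$.

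**Stochastic Optimization and Estimation:** Several of our tools are established ones.

- Discarding far points follows Cohen-Addad et al. (2021). The closeness of near-optimal solutions was exploited by Musco et al. (2022).
- Mirror descent and the majority-ball selection rule go back to Nemirovski & Yudin (1983); see also Hsu & Sabato (2016).
- Self-tuning steps follow Auer et al. (2002), restarts follow Juditsky & Nesterov (2014), and variance-sensitive averaging follows Kakade & Tewari (2008).
- The reweighting for $\ell_1$ is a sampled change of density, in the spirit of Rosenthal (1973).

Nazin et al. (2019) and Vural et al. (2022) study mirror descent with heavy-tailed gradients under known moment bounds. Here the corresponding moment is the optimal cost, which cannot be estimated from few queries. Separate terms for accuracy and confidence are familiar from estimating an expectation in a general norm (Lugosi & Mendelson, 2019). For $p\ne2$ the power mean is in general not the expectation, even when $z=2$.

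### 1.3 Organization

Section 2 presents the descent routine. Section 3 gives the algorithm, and Section 4 adds the step needed for $\ell_1$. The appendices contain all proofs, including the lower bounds.

### 1.4 Preliminaries

Let $X$ be uniform on $A$, let $F(c)=\mathbb E\|X-c\|^z$ have minimizer $c^*$, and put $\nu=F(c^*)^{1/z}$ and $\lambda=\ln(1+\varepsilon)$. For an exponent $t$, write $t'=t/(t-1)$. The symbol $\lesssim$ hides constants depending on $p$ and $z$. We call the hypothesis of Theorem 2 the *high-power regime*.

We use three classical inequalities. Let $1<s<\infty$ with $\max(2,s)=q$. For $G\ne0$, let $u(G)$ be the unit vector of $\ell_s$ with $\langle G,u(G)\rangle=\|G\|_{s'}$, and let $u(0)=0$. There are $\gamma_s,C_s>0$ such that

$$\|\tfrac{a+b}2\|_s\le1-\gamma_s\|a-b\|_s^q\quad\text{whenever }\|a\|_s=\|b\|_s=1,\tag{1}$$
$$\|G+g\|_{s'}^{q'}\le\|G\|_{s'}^{q'}+q'\|G\|_{s'}^{q'-1}\langle g,u(G)\rangle+C_s\|g\|_{s'}^{q'},\tag{2}$$
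$$\|\tfrac{a+b}2\|_s^t+\|\tfrac{a-b}2\|_s^t\le\tfrac12(\|a\|_s^t+\|b\|_s^t)\quad\text{for }t=\max(s,s').\tag{3}$$

See Clarkson (1936) and Hanner (1956) for (1) and (3), and Xu (1991) for (2).

**Lemma 1.** *Let $U_1,\dots,U_m\in[0,b]$ be adapted, with conditional means $\bar U_i$ given the past. Each of the following holds with probability at least $1-e^{-k}$:*
$$\sum U_i\le2\sum\bar U_i+bk,\qquad\sum\bar U_i\le2\sum U_i+2bk.$$

**Lemma 2.** *For $a,b$ not both zero, put $\mu=\frac{\|a\|+\|b\|}2$, $\omega=\big|\|a\|-\|b\|\big|$ and $J(a,b)=\frac{\|a\|^z+\|b\|^z}2-\|\frac{a+b}2\|^z$. Then:*

1. *$J(a,b)\gtrsim\mu^{z-2}\omega^2$, with a constant depending only on $z$.*
2. *If $p>1$, then $J(a,b)\gtrsim\mu^{z-r}\|a-b\|^r$.*
3. *In the high-power regime, $J(a,b)\ge\|\frac{a-b}2\|^z$.*

For an indicator function $\chi$ of the retained points, the *pruned cost* is

$$f(c)=\mathbb E\big[\chi(X)\|X-c\|^z\big].$$

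We write $c^\dagger$ for a minimizer of $f$.

**Lemma 3.** *There is a constant $C_1=C_1(p,z)\ge2$, equal to $2$ in the high-power regime, with the following property. If $\mathbb E\chi\ge9/10$, $f(c^\dagger)\le1$ and $f(c)\le f(c^\dagger)+\alpha$ with $0<\alpha\le1$, then $\|c-c^\dagger\|\le C_1\alpha^{1/r}$.*

## 2 Uniform Sampling Routine

The routine uses an auxiliary norm $\|\cdot\|_w\ge\|\cdot\|$. This is a weighted $\ell_s$ norm on a coordinate subspace, with $s>1$ and $\max(2,s)=q$. For $p>1$ we simply take $\|\cdot\|_w=\|\cdot\|$. Let $\|\cdot\|_*$ be its dual and define $u(G)$ with respect to this pair. Rescaling coordinates shows that (2) still holds.

Given a ball $K=\{c:\|c-c_0\|_w\le R\}$ and a number $m$, start with $G_0=0$ and $a_0=\Phi_0=0$. For $t=1,\dots,m$:

1. Put $x_t=(\|G_{t-1}\|_*/\Phi_{t-1})^{q'-1}u(G_{t-1})$, or $x_t=0$ if $\Phi_{t-1}=0$. Put $c_t=c_0-Rx_t\in K$.
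2. Query $X_t$. Let $g_t$ be a subgradient of $c\mapsto\chi(X_t)\|X_t-c\|^z$ at $c_t$.
3. Put $G_t=G_{t-1}+g_t$, $a_t=a_{t-1}+\|g_t\|_*^{q'}$ and $\Phi_t=(\|G_t\|_*^{q'}+a_t)^{1/q'}$.

The output is $\bar c=\frac1m\sum_t c_t$. A step takes $O(d)$ time. The routine commutes with rescaling the input, so the analysis may use a unit of length that the algorithm does not know.

**Theorem 4.** *Suppose $\min_Kf\le2$, and that $\|x-c\|\le L$ for all retained $x$ and all $c\in K$, where $L\ge1$. Let $0<\alpha\le1$ and $k\ge1$. Put $V=(R/\alpha)^2L^{z-2}$ if $z\ge2$, and $V=R^z\alpha^{-1-z/2}$ if $z<2$. If*
$$m\ge C\Big((R/\alpha)^qL^{(z-q)_+}+k(R/\alpha)L^{z-1}+kV\Big),$$
*then $f(\bar c)\le\min_Kf+\alpha$ with probability at least $1-2e^{-k}$. Here $C$ depends only on $s$ and $z$, and $C=O_s(z^q)$ for $z\ge2$.*

The deterministic part of the proof is a regret bound.

**Lemma 4.** *For every $c\in K$, we have $\sum_t\langle g_t,c_t-c\rangle\le O_s(R)\,a_m^{1/q'}$.*

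## 3 Sublinear Algorithm and Analysis

Set
$$k=\lceil\ln(9/\delta)\rceil,\qquad\frac1\eta=\Big\lceil100\big(C_1z\varepsilon^{1/r}/\lambda\big)^z\Big\rceil,\qquad N=k/\eta.$$
Since $\lambda\le\varepsilon$ and $C_1\ge2$,
$$\eta\le1/100\qquad\text{and}\qquad\eta^{-1/z}\ge2z\varepsilon^{-(1-1/r)}\ge2z.\tag{4}$$

---
**Algorithm 1** Power Means in $\ell_p$

1. Query $8k$ points. Among them, choose the center of the smallest ball that contains more than half of them. Move the origin there.
2. Query $N$ points and let $D$ be the $4k$-th largest of their norms. Put $\chi(x)=\mathbf 1[\|x\|\le D]$.
3. Query $N$ new points $X_i$ and put $S^z=\frac2N\big(\sum_i\chi(X_i)\|X_i\|^z+kD^z\big)$. If $S=0$, return the origin.
4. If $p>1$, put $y_0=0$ and $T=\lceil\log_2(2z/\varepsilon)\rceil$. For $j=1,\dots,T$, obtain $y_j$ by running the routine on the ball of radius $40C_1S\,2^{-j/r}$ around $y_{j-1}$. Return $y_T$.
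5. If $p=1$, compute the weights of Section 4, run the routine once, and return its output.
---

The lengths of the runs depend only on $p,z,\varepsilon,\delta$. They are fixed in Appendices D and E.

**Pruning Lemmas** The first three steps locate the bulk of the input and bound its scale.

**Lemma 5.** *With probability at least $1-5e^{-k}$, all of the following hold.*

1. *$\Pr[\|X-c\|\ge\|c\|/5]\ge1/4$ for every $c$, and $\|c^*\|\le20\nu$.*
2. *$\Pr[\chi(X)=0]\le10\eta$ and $D\le(\eta^{-1/z}+20)\nu$.*
3. *$\max(f(0),\eta D^z)\le S^z$ and $S\le168\nu$.*

On this event it is enough to minimize the pruned cost.

**Lemma 6.** *On the event of Lemma 5, any $\hat c$ with $f(\hat c)\le f(c^\dagger)+\frac\varepsilon{2z}\nu^z$ satisfies $F(\hat c)\le(1+\varepsilon)\nu^z$.*

If $S=0$, the origin minimizes $f$ and we are done. Otherwise, $S$ may be far smaller than $\nu$, since a sample can miss the expensive points. We therefore analyze steps 4 and 5 with $\min(\nu,S)$ as the unit of length. Lemma 5 then gives

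$$f(c^\dagger)\le1,\qquad1\le S\le168,\qquad D\le\eta^{-1/z}+20,\qquad\|c^\dagger\|\le40.\tag{5}$$

The last bound follows from the first, because parts 1 and 2 imply

$$\Pr\big[\chi(X)=1,\ \|X-c^\dagger\|\ge\|c^\dagger\|/5\big]\ge1/8.\tag{6}$$

## 4 Reweighting for $\ell_1$

Let $p=1$ and $s=1+z^{-2}$. Query $N_1$ new points $X_i$ and put
$$\hat w_j=\frac1{N_1}\sum_i\chi(X_i)|X_{ij}|,\qquad w_j=\frac{\hat w_j}{\sum_l\hat w_l}.$$
On vectors supported where $w_j>0$, define $\|c\|_w=(\sum_jw_j|c_j/w_j|^s)^{1/s}$. Jensen's inequality gives $\|c\|\le\|c\|_w$. If $\hat w=0$, the subspace is $\{0\}$.

**Lemma 7.** *Assume the event of Lemma 5, and use the unit of (5). There are $N_1\lesssim k\varepsilon^{-z}$ and $C_2=C_2(z)$ such that, with probability at least $1-2e^{-k}$, some $\tilde c$ satisfies $\|\tilde c\|_w\le C_2$ and $f(\tilde c)\le f(c^\dagger)+\frac\varepsilon{4z}$.*

Step 5 runs the routine on $K=\{c:\|c\|_w\le C_2S\}$.

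## 5 Conclusion and Future Work

For fixed $p<\infty$ and $z>1$, the dimension-independent query complexity of power means is now known up to a constant factor, and so is the base of its growth in $z$. In Euclidean space, a factor $O(z^4e^{4\sqrt{z\varepsilon}})$ remains between Theorems 2 and 3. It would be interesting to close this gap.

The term $\varepsilon^{-\kappa}\log1/\delta$ is necessary already in the plane. When $\rho>\kappa$, our instances for $\varepsilon^{-\rho}$ have growing dimension, and we do not know the exact complexity in intermediate dimensions. Finally, $p<\infty$ is necessary: Appendix F shows that in $\ell_\infty^d$ every fixed approximation ratio below $2^z$ needs $\Omega(d)$ queries.

## References

- Auer, Cesa-Bianchi, Gentile (2002). Adaptive and self-confident on-line learning algorithms. *JCSS*.
- Bertolotti, Russo, Schwiegelshohn, Shyam (2025). Simple and optimal sublinear algorithms for mean estimation. *NeurIPS*. arXiv:2406.05254.
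- Bretagnolle, Huber (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*.
- Carmel, Krauthgamer (2026). Coresets for $k$-means: when does uniform sampling suffice? arXiv:2610.31491.
- Clarkson (1936). Uniformly convex spaces. *Trans. AMS*.
- Cohen, Lee, Miller, Pachocki, Sidford (2016). Geometric median in nearly linear time. *STOC*.
- Cohen-Addad, Saulpic, Schwiegelshohn (2021). Improved coresets and sublinear algorithms for power means in Euclidean spaces. *NeurIPS*.
- Hanner (1956). On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.*
- Hsu, Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Inaba, Katoh, Imai (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*.
- Juditsky, Nesterov (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.
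- Kakade, Tewari (2008). On the generalization ability of online strongly convex programming algorithms. *NeurIPS*.
- Lugosi, Mendelson (2019). Near-optimal mean estimators with respect to general norms. *PTRF*.
- Musco, Musco, Woodruff, Yasuda (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*.
- Nazin, Nemirovsky, Tsybakov, Juditsky (2019). Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Rosenthal (1973). On subspaces of $L^p$. *Ann. of Math.*
- Vural, Yu, Balasubramanian, Volgushev, Erdogdu (2022). Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. *COLT*.
- Woodruff, Yasuda (2024). Coresets for multiple $\ell_p$ regression. *ICML*. arXiv:2406.02432.
- Xu (1991). Inequalities in Banach spaces with applications. *Nonlinear Analysis*.

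## A Basic Properties

*Proof of Lemma 1.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence both $\exp(\sum(U_i-2\bar U_i)/b)$ and $\exp(\sum(\bar U_i/2-U_i)/b)$ have expectation at most $1$. Apply Markov's inequality. $\square$

*Proof of Lemma 2.* Put $\theta=\mu-\|\frac{a+b}2\|\in[0,\mu]$. Then
$$J=\Big[\frac{(\mu+\omega/2)^z+(\mu-\omega/2)^z}2-\mu^z\Big]+\big[\mu^z-(\mu-\theta)^z\big]\gtrsim\mu^{z-2}\omega^2+\mu^{z-1}\theta.\tag{7}$$
For the first bracket, the function $x^{-2}\big(\frac{(1+x)^z+(1-x)^z}2-1\big)$ is continuous and positive on $(0,1]$, with a positive limit at $0$. For the second, $(\mu-\theta)^z\le\mu^{z-1}(\mu-\theta)$. This proves part 1.

For part 2, we claim that
$$\|a-b\|/\mu\le\omega/\mu+\big(\theta/(\gamma_p\mu)\big)^{1/q}.$$
Assume $\|a\|\ge\|b\|$. The claim is clear if $b=0$. Otherwise let $\tilde a=a\|b\|/\|a\|$, so that $\|a-\tilde a\|=\omega$. By (1) and $\|b\|\le\mu$,
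$$\|\tfrac{a+b}2\|\le\tfrac\omega2+\|b\|-\gamma_p\|b\|^{1-q}\|\tilde a-b\|^q\le\mu-\gamma_p\mu^{1-q}\|\tilde a-b\|^q,$$
and the claim follows. Raise it to the power $r\ge q\ge2$. Since $\omega/\mu\le2$ and $\theta/\mu\le1$, we get $(\|a-b\|/\mu)^r\lesssim(\omega/\mu)^2+\theta/\mu$. Now use (7).

For part 3, take $t$-th roots in (3). The left side is an $\ell_t$ norm and is nonincreasing in $t$. The right side is a power mean and is nondecreasing in $t$. So (3) also holds with exponent $z$. $\square$

*Proof of Lemma 3.* Since $f(\frac{c+c^\dagger}2)\ge f(c^\dagger)$,
$$2\,\mathbb E\big[\chi(X)J(X-c,X-c^\dagger)\big]\le f(c)-f(c^\dagger)\le\alpha.\tag{8}$$
In the high-power regime, Lemma 2(3) gives $(\|c-c^\dagger\|/2)^z\le\alpha$.

In general, Markov's inequality shows that with probability at least $\frac9{10}-\frac18-\frac28>\frac12$, the point $X$ is retained and lies within distance $8$ of both $c$ and $c^\dagger$. For $p=1$, this gives $\|c-c^\dagger\|\le16$. For $p>1$, Lemma 2(2) gives $J\gtrsim\|c-c^\dagger\|^r$ on this event, and (8) finishes the proof. $\square$

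## B Uniform Sampling Routine

*Proof of Lemma 4.* Let $\xi_t=\Phi_t-\Phi_{t-1}-\langle g_t,x_t\rangle$. If $g_t=0$ then $\xi_t=0$, so assume $g_t\ne0$. By (2),
$$\Phi_t^{q'}\le\Phi_{t-1}^{q'}+q'\Phi_{t-1}^{q'-1}\langle g_t,x_t\rangle+(C_s+1)(a_t-a_{t-1}).$$

If $a_{t-1}\ge a_t/2$, concavity of $x\mapsto x^{1/q'}$ and $\Phi_{t-1}^{q'-1}\ge a_{t-1}^{1/q}$ give
$$\xi_t\le2(C_s+1)(a_t-a_{t-1})a_t^{-1/q}.$$
Otherwise $\|g_t\|_*^{q'}\ge a_t/2$. The triangle inequality gives $\Phi_t\le\Phi_{t-1}+2\|g_t\|_*$, and therefore
$$\xi_t\le3\|g_t\|_*\le6(a_t-a_{t-1})a_t^{-1/q}.$$

Comparing the sum with $\int_0^{a_m}x^{-1/q}\,dx$ gives $\sum\xi_t\le O_s(a_m^{1/q'})$. Finally, since $\|G_m\|_*\le\Phi_m$,
$$\sum_t\langle g_t,c_t-c\rangle\le R\Big(\|G_m\|_*-\sum_t\langle g_t,x_t\rangle\Big)\le R\sum_t\xi_t.\qquad\square$$

*Proof of Theorem 4.* Let $c^\circ$ minimize $f$ over $K$. Put $e_t=f(c_t)-f(c^\circ)\ge0$ and $\bar e=\frac1m\sum e_t$. By convexity, it suffices to show $\bar e\le\alpha$. Define
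$$Z_t=\chi(X_t)\big(\|X_t-c_t\|^z-\|X_t-c^\circ\|^z\big).$$
Writing $\mathbb E_t$ for expectation given the earlier queries, we have $\mathbb E_tZ_t=e_t$.

*The observed excess.* Let $v_t=\chi(X_t)\|X_t-c_t\|\le L$. Then $\|g_t\|_*\le zv_t^{z-1}$, and
$$v_t^{(z-1)q'}\le L^{q'(z/q-1)_+}(1+v_t^z),\qquad\mathbb E_t(1+v_t^z)\le3+e_t.$$
Apply Lemma 1 to $v_t^{(z-1)q'}$. Together with $Z_t\le\langle g_t,c_t-c^\circ\rangle$ and Lemma 4, this shows that with probability at least $1-e^{-k}$,
$$\frac1m\sum Z_t\le O_s(zR)\Big(L^{(z/q-1)_+}m^{-1/q}(3+\bar e)+\frac{kL^{z-1}}m\Big)\le\frac{\alpha+\bar e}8.\tag{9}$$
The last step needs only $C=O_s(z^q)$.

*The variance.* Let $M$ be the larger of $\|X_t-c_t\|$ and $\|X_t-c^\circ\|$, and let $\omega\le2R$ be their absolute difference. Then
$$|Z_t|\le z\chi\omega M^{z-1}\le2zRL^{z-1},\qquad\mathbb E_t[\chi M^z]\le4+e_t\le4(\alpha+e_t)/\alpha.$$

If $z\ge2$, it follows that
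$$\mathbb E_tZ_t^2\le4z^2R^2L^{z-2}\,\mathbb E_t[\chi M^z]\le16z^2\alpha V(\alpha+e_t).$$

Now let $z<2$. The first inequality of (8) holds for the pair $c_t,c^\circ$, because $K$ is convex. Lemma 2(1) therefore gives $\mathbb E_t[\chi\omega^2M^{z-2}]\lesssim e_t$, where the integrand is $0$ when $M=0$. By Hölder's inequality,
$$\begin{aligned}\mathbb E_tZ_t^2&\le z^2\big(\mathbb E_t[\chi\omega^2M^{z-2}]\big)^{1-z/2}\big(\mathbb E_t[\chi\omega^2M^z]\big)^{z/2}\\&\lesssim R^z\alpha^{-z/2}(\alpha+e_t)=\alpha V(\alpha+e_t).\end{aligned}$$

*Concentration.* We can thus fix $\tau>0$ with $\tau|Z_t|\le1$ and $\tau\mathbb E_tZ_t^2\le(\alpha+e_t)/8$ for all $t$, where $1/\tau\lesssim RL^{z-1}+\alpha V$. For $z\ge2$ the hidden constant is $O(z^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_t\exp(-\tau Z_t)\le\exp\big(-\tau(7e_t-\alpha)/8\big).$$
By Markov's inequality, with probability at least $1-e^{-k}$,
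$$\frac{7\bar e-\alpha}8\le\frac1m\sum Z_t+\frac k{\tau m}.$$
The last term is at most $\alpha/8$ by the choice of $m$. Combining with (9) gives $\bar e\le\alpha/2$. $\square$

## C Pruning Lemmas

*Proof of Lemma 5.* *Part 1.* Let $h(c)$ be the least radius of a ball around $c$ with probability at least $3/4$, and let $b$ minimize $h$. By Hoeffding's inequality, with probability at least $1-e^{-k}$ more than half of the $8k$ points lie within $h(b)$ of $b$. The selected ball then has radius at most $2h(b)$ and contains one of these points. So the new origin is within $3h(b)$ of $b$.

Any two balls of probability at least $3/4$ intersect, so $\|b-c\|\le h(b)+h(c)$. Hence $\|c\|\le5h(c)$ for all $c$. The first claim follows because $\Pr[\|X-c\|\ge h(c)]\ge1/4$. At $c=c^*$ it gives $\nu^z\ge\frac14(\|c^*\|/5)^z$, so $\|c^*\|\le20\nu$.

*Part 2.* The expected number of step 2 points with $\|X-c^*\|>\eta^{-1/z}\nu$ is at most $k$. By Lemma 1 there are at most $3k$ of them, except with probability $e^{-k}$. This gives the bound on $D$.

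Let $t\ge0$ be least with $\Pr[\|X\|>t]\le10\eta$. We need $D\ge t$, so assume $t>0$. Then $\Pr[\|X\|\ge t]\ge10\eta$. By Lemma 1, at least $4k$ points have norm at least $t$, except with probability $e^{-k}$.

*Part 3.* The bound $\eta D^z\le S^z$ holds by definition. Both inequalities of Lemma 1 together give $f(0)\le S^z\le4f(0)+4\eta D^z$, except with probability $2e^{-k}$. By parts 1 and 2, each of $f(0)$ and $\eta D^z$ is at most $(21\nu)^z$. Hence $S\le168\nu$. $\square$

*Proof of Lemma 6.* If $\nu=0$, all points coincide and $f=F$. Otherwise rescale so that $\nu=1$, and suppose $F(\hat c)>1+\varepsilon$.

Choose $c$ on the segment from $c^*$ to $\hat c$ with $F(c)=1+\varepsilon$. By convexity, $f(c)\le f(c^*)+\frac\varepsilon{2z}$. Lemma 3, applied to $F$, gives $\|c-c^*\|\le C_1\varepsilon^{1/r}$.

Let $H=F-f$ be the cost of the discarded points. By Minkowski's inequality and the choice of $\eta$,
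$$H(c)^{1/z}\le H(c^*)^{1/z}+(10\eta)^{1/z}C_1\varepsilon^{1/r}\le H(c^*)^{1/z}+10^{-1/z}\lambda/z.$$
We have $H(c^*)\le1$, and $(x+y)^z-x^z$ is nondecreasing in $x\ge0$. Therefore
$$H(c)-H(c^*)\le\exp(10^{-1/z}\lambda)-1\le10^{-1/z}\varepsilon\le\Big(1-\frac{0.9}z\Big)\varepsilon.$$
Adding the bounds for $f$ and $H$ gives $F(c)-F(c^*)<\varepsilon$, a contradiction. $\square$

## D Proof of Theorems 1 and 2 for $p>1$

Condition on Lemma 5 and use the unit of (5). Let $\alpha_j=2^{-j}$ and $C_3=40\cdot168\,C_1$. The radius of run $j$ lies between $40C_1\alpha_j^{1/r}$ and $C_3\alpha_j^{1/r}$. Put
$$L=\eta^{-1/z}+60+2C_3.$$
Let the length of run $j$ be the bound of Theorem 4, rounded up, for $R=C_3\alpha_j^{1/r}$, this $L$, accuracy $\alpha_j$ and confidence parameter $k+T-j$.

*Correctness.* The first ball contains $c^\dagger$ by (5). Suppose ball $j$ contains $c^\dagger$. Then its points have norm at most $40+2C_3$, so the hypotheses of Theorem 4 hold. If the run succeeds, $f(y_j)\le f(c^\dagger)+\alpha_j$. Lemma 3 gives $\|y_j-c^\dagger\|\le C_1\alpha_j^{1/r}$, so ball $j+1$ contains $c^\dagger$ as well.

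Since $\alpha_T\le\frac\varepsilon{2z}$ and $\nu\ge1$, Lemma 6 applies to $y_T$. The total failure probability is at most $5e^{-k}+2\sum_{i\ge0}e^{-k-i}\le9e^{-k}\le\delta$.

*Number of queries.* Apart from the confidence parameter, each term in Theorem 4 grows by a factor of at least $\sqrt2$ from one run to the next. So the last run dominates, up to an absolute constant. By (4) and $\alpha_T\ge\frac\varepsilon{4z}$, it has $R/\alpha\le2C_3L$. Steps 1–3 use $O(k/\eta)=O(kL^z)$ queries. The total is therefore

$$O_p(z^q)\big(L^{\max(q,z)}+kL^z\big)\ \text{ if }z\ge2,\qquad O_{p,z}\big(L^q+kL^z+k\varepsilon^{-\kappa}\big)\ \text{ if }z<2.\tag{10}$$

We have $L\lesssim\varepsilon^{-(1-1/r)}$ and $z(1-1/r)\le\kappa$, which gives the query bound of Theorem 1. Step 1 takes $O(dk^2)$ time, and everything else takes $O(d)$ time per query.

*The high-power regime.* Here $r=z\ge q$ and $C_1=2$, so $C_3$ is an absolute constant. By (4),
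$$L^z\le\frac1\eta\Big(1+\frac{60+2C_3}{2z}\Big)^z=O(1/\eta).$$
Also $1/\eta=O(\varepsilon(2z/\lambda)^z)=O(z(2z/\lambda)^{z-1})$, because $\varepsilon\le2\lambda$. Substituting into (10) proves Theorem 2. $\square$

## E Reweighting for $\ell_1$

*Proof of Lemma 7.* Let $W=\chi(X)\|X-c^\dagger\|^{z-1}$ and $a=\mathbb EW$. By (5) and Hölder's inequality, $a\le1$. By (6), $\|c^\dagger\|^{z-1}\lesssim a$. If $\tilde c$ is obtained from $c^\dagger$ by setting some coordinates to zero, then
$$f(\tilde c)-f(c^\dagger)\le z\|\tilde c-c^\dagger\|\,\mathbb E\big[\chi(X)(\|X-c^\dagger\|+\|c^\dagger\|)^{z-1}\big]\le C_4a\|\tilde c-c^\dagger\|\tag{11}$$
for some $C_4=C_4(z)\ge1$.

Put $a_0=\varepsilon/(160zC_4)$ and $N_1=\lceil16k(2/a_0)^z\rceil$. If $a\le a_0$, then $\tilde c=0$ works by (11) and (5). Assume $a>a_0$.

Fix $j$ with $c^\dagger_j>0$; the negative case is symmetric. Decreasing $c^\dagger_j$ slightly increases the distance to points with $X_j\ge c^\dagger_j$ at unit rate. It decreases the distance to all other points at unit rate. By optimality, the event $E_j=\{\chi(X)=1,\ |X_j|\ge|c^\dagger_j|\}$ satisfies $\mathbb E[W\mathbf 1_{E_j}]\ge a/2$. Hölder's inequality and $f(c^\dagger)\le1$ give
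$$\Pr[E_j]\ge\beta:=(a/2)^z.$$

Call such a coordinate *bad* if $E_j$ occurs in fewer than $\beta N_1/2$ of the samples. By the Chernoff bound, this has probability at most $e^{-\beta N_1/8}\le e^{-k-a/a_0}$. Let $\tilde c$ be $c^\dagger$ with its bad coordinates set to zero. By Markov's inequality, $\|\tilde c-c^\dagger\|\le40e^{-a/a_0}$ with probability at least $1-e^{-k}$. Then (11) is at most
$$40C_4ae^{-a/a_0}\le40C_4a_0=\frac\varepsilon{4z}.$$

By Lemma 1, with probability at least $1-e^{-k}$ we also have $\sum_j\hat w_j\le2f(0)^{1/z}+kD/N_1\lesssim1$. Every nonzero coordinate of $\tilde c$ then has $w_j\gtrsim\beta|\tilde c_j|$. Hence
$$\|\tilde c\|_w^s=\sum_j|\tilde c_j|\,|\tilde c_j/w_j|^{1/z^2}\lesssim\|c^\dagger\|\,\beta^{-1/z^2}\lesssim a^{\frac1{z-1}-\frac1z}\le1.\qquad\square$$

*Proof of Theorem 1 for $p=1$.* Since $S\ge1$, the ball $K$ contains $\tilde c$. Apply Theorem 4 with $q=2$, $R\le168C_2$, $\alpha=\frac\varepsilon{4z}$ and $L=\eta^{-1/z}+20+168C_2\lesssim1/\varepsilon$. This takes $O_z(\varepsilon^{-\max(2,z)}+k\varepsilon^{-\kappa})$ queries, which also bounds $N$ and $N_1$. The output has pruned cost at most $f(c^\dagger)+\frac\varepsilon{2z}$, so Lemma 6 applies. The failure probability is at most $9e^{-k}\le\delta$, and the time bound is as before. $\square$

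## F Lower Bounds

We allow instances with real masses. The strict inequalities below survive small perturbations, so the masses can be made rational and realized by multisets.

### F.1 The term $\varepsilon^{-\kappa}\log1/\delta$

Choose a unit vector $v$ and a symmetric random point $B$ in the plane, using any applicable case:

- If $r=z$, take $B=0$ and $v=e_1$.
- If $r=2$, take $B=\pm e_1$ and $v=e_1$.
- If $r=p$, take $B=\pm e_1$ and $v=e_2$.
- If $p=1$, take $B=\pm(e_1-e_2)/2$ and $v=(e_1+e_2)/2$.

Let $t=\varepsilon^{1/r}/2$. In the four cases, $\mathbb E\|B-tv\|^z-\mathbb E\|B\|^z$ equals
$$t^z,\qquad\tfrac{(1+t)^z+(1-t)^z}2-1,\qquad(1+t^p)^{z/p}-1,\qquad0,$$
respectively. Each of these is $\lesssim\varepsilon$.

Let $L\ge1$ and $0<\theta\le1/2$. The instance $A_+$ equals $Lv$ with probability $L^{-z}\frac{1+\theta}2$, equals $-Lv$ with probability $L^{-z}\frac{1-\theta}2$, and is distributed as $B$ otherwise. Let $A_-=-A_+$, and write $F_\pm$ for the average costs. Then $F_+(0)=F_-(0)\le2$. Taylor expansion gives, for some $C=C(p,z)$,
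$$F_+(tv)\le F_+(0)+C\varepsilon+C(t/L)^2-\theta t/L.$$

Put $\Gamma=2C+3$ and choose the parameters as follows:

- If $z\ge2$, take $t/L=2\Gamma\varepsilon$ and $\theta=1/2$.
- If $z<2$, take $t/L=\sqrt\varepsilon/2$ and $\theta=2\Gamma\sqrt\varepsilon$.

For small $\varepsilon$, both choices are admissible and give $F_+(tv)\le F_+(0)-3\varepsilon$. So a successful center for either instance costs strictly less than $F_+(0)$. By convexity, $F_+(c)+F_-(c)=F_+(c)+F_+(-c)\ge2F_+(0)$. Hence no center is successful for both.

The Kullback–Leibler divergence between the instances is at most $4\theta^2L^{-z}\lesssim\varepsilon^\kappa$. The inequality of Bretagnolle & Huber (1979) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Applied to $m$ queries, it gives $2\delta\ge\frac12\exp(-O_{p,z}(m\varepsilon^\kappa))$. As $\delta\le1/5$, we conclude that $m\gtrsim\varepsilon^{-\kappa}\log1/\delta$.

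### F.2 The term $\varepsilon^{-\rho}$

We have $\rho=\kappa$ unless $p>\max(2,z)$, or $p=1$ and $z<2$. For these two cases we use instances $A_\sigma=\{\sigma_jx_j:j\le n\}$ with uniformly random signs $\sigma_j$.

Fix the algorithm's coins and the queried indices, and let $I$ be the set of these indices. Let $\bar\sigma$ be $\sigma$ with all signs outside $I$ reversed. The algorithm returns the same point $c$ on $A_\sigma$ and $A_{\bar\sigma}$. Its success probability exceeds $1/2$, so for some $I$ and $\sigma$ with $|I|\le m$, one point $c$ is successful for both. Let $\bar F(c)$ be the mean of its two average costs.

**The case $p>2$.** Take $x_j=e_j$ and $n=\lfloor(8p\varepsilon)^{1-p}\rfloor\ge4$, and put $a=n^{-1/(p-1)}\ge8p\varepsilon$. We may assume $m\le n/4$.

The $p$-th power of the distance from $a\sigma/2$ to any input point is at most $(1-a/2)^p+n(a/2)^p\le1-a/4$. So the optimal average cost is at most $1-\frac a{4p}$, and $\bar F(c)\le1-\frac a{8p}$. In particular, $\|c\|\le2$.

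For $j\in I$, we have $\|\sigma_je_j-c\|^z\ge1-z|c_j|$. For $j\notin I$, let $c^{(j)}=c-c_je_j$. Convexity in the $j$-th coordinate and $\|c\|\le2$ give
$$\tfrac12\big(\|e_j-c\|^z+\|e_j+c\|^z\big)\ge(1+\|c^{(j)}\|^p)^{1/p}\ge1+2^{-p}\|c^{(j)}\|^p.$$
Moreover, $\sum_{j\notin I}\|c^{(j)}\|^p\ge(n-m-1)\|c\|^p\ge\frac n2\|c\|^p$. By Hölder's and Young's inequalities,
$$\bar F(c)\ge1+2^{-p-1}\|c\|^p-\frac{zm^{1/p'}}n\|c\|\ge1-O_{p,z}(mn^{-p'})=1-O_{p,z}\Big(\frac{am}n\Big).$$
Hence $m\gtrsim n\gtrsim\varepsilon^{1-p}$.

**The case $p=1$.** Identify $\ell_1^{2^n}$ with functions of a uniform $y\in\{\pm1\}^n$, under the norm $\mathbb E_y|\cdot|$. Take $x_j(y)=y_j$, with $n$ the largest odd integer at most $(4\varepsilon)^{-2}$.

The center $\operatorname{sign}(\sum_j\sigma_jy_j)$ is at distance $1-\frac1n\mathbb E|\sum_jy_j|\le1-\frac1{2\sqrt n}$ from every input point. So $\bar F(c)\le1-\frac1{4\sqrt n}$.

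Clipping $c$ to $[-1,1]$ increases no distance. After clipping, $\|\sigma_jx_j-c\|=1-\sigma_jb_j$, where $b_j=\mathbb E[y_jc(y)]$ and $\sum_jb_j^2\le1$. Apply $(1-x)^z\ge1-zx$. The terms outside $I$ cancel, leaving $\bar F(c)\ge1-z\sqrt m/n$. Hence $m\gtrsim n\gtrsim\varepsilon^{-2}$.

Together with Section F.1, this proves part 1 of Theorem 3.

**The case $p=\infty$.** Take $x_j=e_j$ and $n=d$. The center $\sigma/2$ has average cost $2^{-z}$, while the triangle inequality gives $\bar F(c)\ge1-m/d$. This proves the claim in Section 5.

### F.3 The dependence on $z$

Let $z\ge8$, $w=\sqrt{\varepsilon/z}$ and $x=2/z+2w$, so that $x\le1$. We use unnormalized masses on the line.

*The visible outliers.* The instance $P$ has mass $1$ at $0$ and mass $w^{z-1}$ at $-1-1/w$. The derivative of its cost vanishes at $-1$, so $\mathrm{OPT}_P=(1+w)/w$. For every $c\ge-1+x$,
$$\mathrm{cost}_P(c)\ge\frac{(1+wx)^z}w\ge\frac{1+2w+2\varepsilon}w>(1+\varepsilon)\mathrm{OPT}_P.$$
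Thus a successful center for $P$ lies to the left of $-1+x$.

On the other hand, $\mathrm{cost}_P(1)=1+(1+2w)^z/w$. Using $e^y-1\le ye^y$ and $\varepsilon/w\le z$,
$$(1+\varepsilon)\mathrm{cost}_P(1)-\mathrm{OPT}_P\le\varepsilon+\frac{e^{\varepsilon+2wz}-1}w\le10ze^{2wz}=:Y.$$

*The hidden outliers.* Define $h>0$ by $\big(1+\frac{2-x}h\big)^z=e^{\lambda(1+1/z)}$. The instance $Q$ is $P$ together with mass
$$\beta=\frac{2zY}{\lambda h^z}$$
at the point $1+h$. For every $c\le-1+x$,
$$\begin{aligned}\mathrm{cost}_Q(c)-(1+\varepsilon)\mathrm{cost}_Q(1)&\ge\beta\big[(h+2-x)^z-e^\lambda h^z\big]-Y\\&\ge\beta h^z\lambda/z-Y=Y>0.\end{aligned}$$
So no center is successful for both $P$ and $Q$.

With probability at least $(1+\beta)^{-m}\ge e^{-\beta m}$, all $m$ queries to $Q$ miss the new point. Conditioned on this, they are distributed as queries to $P$. Therefore $\delta\ge(1-\delta)e^{-\beta m}$, and $m=\Omega(\beta^{-1}\log1/\delta)$.

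It remains to estimate $\beta$. With $y=\frac\lambda z(1+\frac1z)$, we have $h=(2-x)/(e^y-1)$. Moreover,
$$(e^y-1)^z\le(ye^y)^z\le4e(\lambda/z)^z,\qquad(2-x)^z\ge2^ze^{-xz}=2^ze^{-2-2wz}.$$
Hence $\beta^{-1}=\Omega\big(z^{-1}e^{-4wz}(2z/\lambda)^{z-1}\big)$. Since $wz=\sqrt{z\varepsilon}$, this proves part 2 of Theorem 3. $\square$
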